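# Sharp Convergence Bounds for Federated Learning with Trajectory-Dependent Vehicular Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vehicular federated learning (FL), training data are gathered along uncertain routes, so the label distributions of the participants change in every round. The Sense4FL theorem of Ma et al. bounds the final loss through a sum of client and global earth mover's distances (EMDs). It relies on side conditions on the iterates, treats all rounds alike, and does not reach losses below the order of the square root of the EMD. We replace it by an explicit bound on the expected loss of the final model, under weaker assumptions and for an arbitrary sequence of divergences. With a common smoothness constant $\lambda$, learning rate $\eta$ and $T$ local steps, we prove that the bound is optimal up to an absolute constant for *every* such sequence when $\eta\lambda T\le1$. For convex class losses with uniformly bounded heterogeneity, we obtain the optimal bound for all $T$. Client divergence acts through two mechanisms, both of which survive when every cohort is perfectly balanced. One costs a logarithmic factor. The other accumulates over the rounds and disappears when the class losses are convex.

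## I. Introduction

Perception models for autonomous driving must be adapted to the region in which they operate. FL [2] lets vehicles do this without uploading their sensor data. Ma et al. [1] observed that the dataset of a vehicle is determined by its route, and built the Sense4FL framework on this fact. Their selection rule minimizes a quantity taken from a convergence bound, so the rule is only as reliable as that bound.

For $K$ rounds and a convex, $\beta$-smooth, $L$-Lipschitz loss $F$, Theorem 1 of [1] states that

$$
F(w^{(K)})-F^\star\le\frac{1}{\eta\left(\phi KT(1-\frac{\beta\eta}{2})-\frac{LU}{\epsilon^2}\sum_k\Omega^{(k)}\right)},\qquad
\Omega^{(k)}=\delta D^{(k)}_{\rm client}+D^{(k)}_{\rm global}. \tag{1}
$$

Here $D_{\rm client}$ is the average EMD between a selected vehicle and the region, and $D_{\rm global}$ is the EMD between their expected pooled data and the region. The constant $U$ bounds the class gradients, $\phi^{-1/2}$ bounds the distance of auxiliary iterates from the optimum, and $\delta=\sum_{t=1}^{T-1}(1+\eta\lambda)^t$. The denominator must be positive, and $\epsilon$ must be a *lower* bound on the final optimality gap and on $K$ auxiliary gaps.

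Two examples show what (1) misses. A pair of vehicles with opposite label skews is charged $\delta D_{\rm client}$ with $\delta\ge T-1$, although their updates cancel to first order. A skewed round is charged the same at the start of training, when it can still be corrected, as at the end. We therefore ask for the actual worst-case loss as a function of the whole sequence of divergences. Our contributions are as follows.

- We bound the expected final loss without $L$, $\phi$, $\epsilon$ or the side conditions (Theorem 1). The bound includes the randomness of routes and uploads.
- For convex class losses, we remove the accumulating effect of client divergence and the exponential dependence on $T$ (Theorem 2).
- We prove matching lower bounds for every sequence of divergences (Theorem 3). The main new ingredients are the two terms that describe client divergence and the instances that attain them.
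- We show that ranking cohorts by $\Omega^{(k)}$ can lose an unbounded factor in worst-case loss.

Section II reviews earlier work and Section III fixes the model. Sections IV and V give the upper and lower bounds, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

Zhao et al. [3] bounded the distance between federated and centralized weights by the EMD. Wang et al. [4] converted such distances into conditional loss bounds of the form (1), and Ma et al. [1] added uncertain routes and uploads. Chen et al. [5] subsequently showed that the collective divergence of the scheduled group is the leading term. Their convex bound keeps the side conditions of [4], and their local-update term does not decrease with the client divergence.

A second line of work studies a fixed population of convex clients that all take part in every round. Woodworth et al. [6] proved upper bounds under bounded gradient dissimilarity. Glasgow et al. [7] derived lower bounds from the bias caused by changes in curvature. Patel et al. [8] recently sharpened both sides, and Wang [9] determined the worst fixed-point bias for strongly convex quadratics. These results do not cover biased cohorts that change over time.

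For a single machine, gradient errors were analyzed by Schmidt et al. [10]. Devolder et al. [11] showed that evaluating a gradient at a shifted point causes a second-order error, an idea related to our Lemma 1. Last-iterate bounds for stochastic gradients appear in [12]–[15], and Harvey et al. [16] proved that a logarithmic factor can be necessary. Our bias and variance terms are federated counterparts of these serial results. We borrow comparison with earlier iterates from [12] and geometric phases from [13]. Table I summarizes the federated results.

**Table I. Convergence results for convex FL.**

| Ref. | Changing, biased cohorts | Free of conditions on the loss attained | Lower bounds |
|---|---|---|---|
| [1], [5] | yes | no | none |
| [6]–[8] | no | yes | for fixed populations |
| This paper | yes | yes | for every divergence sequence |

## III. The Sense4FL Framework

### A. System Model

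There are $C$ object classes, and $f_i:\mathbb R^d\to\mathbb R$ is the expected loss on class $i$. As in the analysis of [1], street blocks differ only in their label distributions. For a distribution $q$, let $F_q=\sum_iq^if_i$. The regional distribution $p$ is a weighted average over the street blocks, and the objective is $F=F_p$. The EMD between $q$ and $q'$ is $\|q-q'\|_1$. Unmarked norms are Euclidean.

### B. The Federated Learning Procedure

In round $k$, the server chooses vehicles and their data collection rules. Routes and upload outcomes are then realized. The result is a nonempty *cohort* of vehicles $v$, with label distributions $p_v$ and weights $\alpha_v\ge0$ summing to one. Training follows the update rule of [1]:

$$
w_v^0=w^{(k-1)},\qquad w_v^{t+1}=w_v^t-\eta\nabla F_{p_v}(w_v^t),\qquad w^{(k)}=\sum_v\alpha_vw_v^T .
$$

Let $\mathbb E_k$ denote expectation given the earlier rounds and the server's decision in round $k$. Decisions may be adaptive, and different vehicles need not be independent.

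### C. The Divergence Profile

Put $\hat p=\sum_v\alpha_vp_v$ and $\bar p=\mathbb E_k\hat p$. A *profile* is a deterministic sequence $(D_k,\sigma_k,\Delta_k)_{k\le K}$ of nonnegative numbers such that, almost surely,

$$
\|\bar p-p\|_1\le D_k,\qquad \mathbb E_k\|\hat p-\bar p\|_1^2\le\sigma_k^2,\qquad \mathbb E_k\sum_v\alpha_v\|p_v-p\|_1^2\le\Delta_k^2 .
$$

Thus $D_k$ bounds the global divergence of [1], $\Delta_k$ bounds the root-mean-square client divergence, and $\sigma_k$ measures the uncertainty of routes and uploads. By Jensen's inequality and the triangle inequality, we may assume $D_k\le\Delta_k\le2$ and $\sigma_k\le2\Delta_k$, and we do so.

## IV. Convergence Analysis of Sense4FL

Let $G(w)=w-\eta\nabla F(w)$. The centralized iterates of round $k$ are $z^t=G^t(w^{(k-1)})$. Let $\mathcal P_k$ be the convex hull of $p$ and the distributions that the vehicles selected in round $k$ may collect.

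**Assumption 1.** $F$ is convex and $\beta$-smooth. It attains its minimum $F^\star$ at a point $w^\star$ with $\|w^{(0)}-w^\star\|\le R$.

**Assumption 2.** Every $\nabla f_i$ is $\lambda$-Lipschitz. Then $F$ is also $\lambda$-smooth, so we take $\beta\le\lambda$.

**Assumption 3.** In every round $k$, for $q,q'\in\mathcal P_k$ and $w\in\{z^0,\dots,z^{T-1}\}$,

$$
\|\nabla F_q(w)-\nabla F_{q'}(w)\|\le U\|q-q'\|_1. \tag{2}
$$

In [1], $U$ is the largest class gradient norm at the centralized iterates, and this choice satisfies (2). The class losses need not be convex.

Define

$$
s=\eta T,\qquad \chi_t=(1+\eta\lambda)^t-1,\qquad \rho=\frac1T\sum_{t=0}^{T-1}\chi_t=\frac{\delta+1-T}{T}.
$$

If $\lambda s\le1$, then $\eta\lambda t\le\chi_t\le2\eta\lambda t$ for $t\le T$, and hence

$$
\tfrac12\eta\lambda(T-1)\le\rho\le\eta\lambda(T-1)\le1. \tag{3}
$$

We divide the rounds into *windows*, counting backwards. Let $n_0=\lceil1/(\beta s)\rceil$. Window $W_0$ consists of the last $n_0$ rounds, and $W_j$ consists of the $2^jn_0$ rounds before $W_{j-1}$. The oldest nonempty window, $W_{J-1}$, may be incomplete. Set $\theta_0=1/\beta$ and $\theta_j=2^jn_0s$ for $j\ge1$.

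**Theorem 1.** *Let Assumptions 1–3 hold and let $\eta\le1/\beta$. For every $T$, $K$ and profile,*

$$
\mathbb EF(w^{(K)})-F^\star\le16\,\mathcal E,\qquad
\mathcal E=\frac{R^2}{\theta_{J-1}}+s^2U^2\sum_{j=0}^{J-1}\frac{\Lambda_j^2}{\theta_j},
$$

*where*

$$
\Lambda_j=\underbrace{\sum_{k\in W_j}D_k}_{\text{bias}}
+\underbrace{\Big(\sum_{k\in W_j}\sigma_k^2\Big)^{1/2}}_{\text{uncertainty}}
+\underbrace{\rho\sum_{k\in W_j}\Delta_k^2}_{\text{drift}}
+\underbrace{\Gamma_j}_{\text{dispersion}}, \tag{4}
$$

$$
\Gamma_j=\min_{I\subseteq W_j}\Big\{\rho\sum_{k\in I}\Delta_k+\Big(\rho(1+\rho)\sum_{k\in W_j\setminus I}\Delta_k^2\Big)^{1/2}\Big\}. \tag{5}
$$

*Proof.* See Appendix A. ∎

Convex class losses allow a stronger result. Let $\mathcal E_{\rm cvx}$ be obtained from $\mathcal E$ by deleting the drift term from (4) and replacing both $\beta$ and $\lambda$ by $\lambda'=\min\{\lambda,1/s\}$ in all the definitions.

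**Theorem 2.** *In addition to Assumptions 1–3, suppose that every $f_i$ is convex, that (2) holds at every $w$, and that $\eta\le1/\lambda$. For every $T$, $K$ and profile,*

$$
\mathbb EF(w^{(K)})-F^\star\le72\,\mathcal E_{\rm cvx}.
$$

*Proof.* See Appendix B. ∎

**Observation 1.** Client divergence enters through $\rho$, which vanishes as $\eta\to0$. The parameters used in [1] are $T=2$, $\eta=10^{-3}$ and $\lambda=10^{-2}$. They give $\delta\approx1$ but $\rho=5\times10^{-6}$.

**Observation 2.** The uncertainty term cannot be omitted, and (1) can fail when routes are random. Let $F$ be the Huber function equal to $w^2/2$ on $[-2,2]$. Take $f_\pm(w)=F(w)\pm w$, $p=(\frac12,\frac12)$, $T=1$, $\eta=\frac34$ and $w^{(0)}=1$. In each round, one vehicle sees a single class chosen by a fair coin.

Then $\Omega^{(k)}=0$ and $w^{(k)}=w^{(k-1)}/4\pm3/4$, so $\frac12\le|w^{(k)}|\le1$. The conditions of [1] hold with $\epsilon=1/128$ and $\phi\ge16$. The right side of (1) is at most $2/(15K)$, whereas the loss is always at least $1/8$. The discrepancy arises because the proof in [1] replaces random route weights by their means inside a norm.

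## V. Tightness of the Bounds

### A. Matching Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\beta=\lambda>0$, $\eta,U>0$, $R\ge0$, $T$, $K$ and any profile.*

1. *If $\lambda s\le1$, some instance with this profile satisfies Assumptions 1–3 and has $\mathbb EF(w^{(K)})-F^\star\ge c\,\mathcal E$.*
2. *If $\eta\lambda\le1$, some instance with this profile satisfies the hypotheses of Theorem 2 and has $\mathbb EF(w^{(K)})-F^\star\ge c\,\mathcal E_{\rm cvx}$.*
3. *If (2) is required for all pairs of distributions and all $w$, both statements hold with $c$ replaced by $c/(1+J\max_k\Delta_k)$, using at most $4J$ classes.*

*The instances have dimension at most $2J$ and use at most two vehicles per round.*

*Proof.* See Appendix C. ∎

For constant profiles the answer has a closed form. We write $\asymp$ for equality up to absolute constant factors.

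**Corollary 1.** *Let $\beta=\lambda$, $\lambda s\le1$ and $\tau=sK\ge1/\lambda$. For the constant profile $(D,\sigma,\Delta)$, the worst-case value of $\mathbb EF(w^{(K)})-F^\star$ under Assumptions 1–3 is of order*

$$
\frac{R^2}{\tau}+\tau U^2(D+\rho\Delta^2)^2+sU^2(\sigma^2+\rho\Delta^2)\log(1+\lambda\tau). \tag{6}
$$

*Under the hypotheses of Theorem 2, the same holds without the condition $\lambda s\le1$, with $D$ in place of $D+\rho\Delta^2$ and with $\lambda'$ in place of $\lambda$, also in $\rho$.*

*Proof.* We have $\theta_{J-1}\asymp\tau$ and $J\asymp\log(1+\lambda\tau)$. Window $W_0$ is complete, as is every other window except possibly the oldest. A complete window with $n$ rounds has $\theta_j\asymp sn$.

If $T=1$, then $\Gamma_j=0$. If $T\ge2$, then (3) gives $\rho n\ge1/4$ for a complete window. Since $I$ or its complement has at least $n/2$ elements, $\Gamma_j^2\asymp\rho n\Delta^2$. The upper estimate also holds for an incomplete window. Sum over $j$ and apply Theorems 1–3. ∎

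### B. Consequences for Vehicle Selection

**Observation 3.** For constant $\Omega$, the conditions of (1) force the optimality gap to exceed $\sqrt{LU\Omega/(T\phi)}$. When $T\ge2$, this is at least $\phi^{-1/2}\sqrt{LUD_{\rm client}/2}$, however small $\eta$ is.

For comparison, suppose that all global models stay within distance $R$ of $w^\star$, so that $R$ plays the role of $\phi^{-1/2}$. Apply (6) to a final stretch of duration about $R/(U(D+\rho\Delta^2))$, provided this lies in $[1/\lambda,\tau]$. The first two terms become $O(RU(D+\rho\Delta^2))$. As $\eta\to0$ with $T$ and $\tau$ fixed, only $O(RUD)$ remains. This is linear in the global EMD and independent of the client EMD.

**Observation 4.** Balanced cohorts, with $D=\sigma=0$, still incur a cost when $T\ge2$. For convex class losses, the worst case with $\zeta=U\Delta$ is of order

$$
R^2/\tau+\min\{1,\lambda s\}\,s\zeta^2\log(1+\lambda'\tau).
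$$

Without the logarithm, tuning $\eta$ gives the heterogeneity terms $(\lambda\zeta^2R^4/K^2)^{1/3}$ and $\zeta R/\sqrt K$ known for fixed populations [6], [8]. For the final model with changing cohorts, the logarithm is necessary even though training is deterministic. If only $F$ is convex, the worst case also contains $\tau U^2\rho^2\Delta^4$, which grows linearly with the number of rounds.

**Observation 5.** The quantity $\sum_k\Omega^{(k)}$ does not order policies by worst-case loss. Take $R=0$, $T\ge2$, $\beta=\lambda$ and $\lambda s\le1$. Policy A uses two vehicles with opposite skews of size $\Delta$. Policy B uses identical vehicles with skew $\Delta/3$. Then

$$
\Omega_B=(1+\delta)\Delta/3<\delta\Delta=\Omega_A .
$$

However, $\Lambda_j\le3\rho|W_j|\Delta$ for A and $\Lambda_j\ge|W_j|\Delta/3$ for B. The worst-case loss for the profile of B is therefore larger by a factor of order at least $\rho^{-2}$.

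Timing matters as well. For $\tau\ge1/\lambda$, moving a single biased round from the start to the end multiplies the worst-case loss by a factor of order $\lambda\tau$. It leaves $\sum_k\Omega^{(k)}$ unchanged.

## VI. Conclusion

We have replaced the conditional convergence bound of Sense4FL by an explicit function of the divergence profile and proved matching lower bounds. For vehicle selection, the results favor balancing the pooled data, above all in the last rounds.

The lower bounds concern a common smoothness constant $\beta=\lambda$, and the instances depend on the learning rate and the profile. For nonconvex class losses with $\eta\lambda T>1$, we prove only the upper bound. Whether the factor in part 3 of Theorem 3, which is at most logarithmic in $K$, can be removed remains open.

## References

[1] Y. Ma, S. Hu, Z. Fang, Y. Ji, Y. Deng, and Y. Fang, "Sense4FL: Vehicular crowdsensing enhanced federated learning for object detection in autonomous driving," arXiv:2503.17697, 2025.

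[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] Y. Zhao et al., "Federated learning with non-IID data," arXiv:1806.00582, 2018.

[4] S. Wang et al., "Adaptive federated learning in resource constrained edge computing systems," *IEEE J. Sel. Areas Commun.*, 2019.

[5] T. Chen, J. Yan, Y. Sun, S. Zhou, and Z. Niu, "FedCGD: Collective gradient divergence optimized scheduling for wireless federated learning," arXiv:2506.07581, 2025.

[6] B. Woodworth, K. K. Patel, and N. Srebro, "Minibatch vs local SGD for heterogeneous distributed learning," *NeurIPS*, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[8] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang, "What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity," arXiv:2607.14731, 2026.

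[9] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[10] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NIPS*, 2011.

[11] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, 2014.

[12] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," *ICML*, 2013.

[13] P. Jain, D. Nagaraj, and P. Netrapalli, "Making the last iterate of SGD information theoretically optimal," *COLT*, 2019.

[14] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," *ICLR*, 2024.

[15] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

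[16] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *COLT*, 2019.

[17] Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.

[18] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, 2002.

## Appendix

### A. Proof of Theorem 1

We use standard facts about a convex $M$-smooth function $\varphi$ and a step $\eta\le1/M$ [17]. Its gradient is cocoercive:

$$
\langle\nabla\varphi(x)-\nabla\varphi(u),x-u\rangle\ge\|\nabla\varphi(x)-\nabla\varphi(u)\|^2/M .
$$

Consequently, a gradient step is nonexpansive. The gradient descent iterates $x_n$ satisfy, for every $u$,

$$
\varphi(x_n)-\varphi(u)\le\frac{\|x_0-u\|^2-\|x_n-u\|^2}{2\eta n}. \tag{7}
$$

The case $n=1$ follows from smoothness and convexity. The general case follows by summation, because $\varphi(x_n)$ is nonincreasing.

For $m,\kappa\ge0$, define the increasing function $\Phi_{m,\kappa}(r)=m+\sqrt{r^2+\kappa}$ on $r\ge0$. The triangle inequality in the plane gives

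$$
\Phi_{m',\kappa'}(\Phi_{m,\kappa}(r))\le\Phi_{m+m',\kappa+\kappa'}(r). \tag{8}
$$

Thus errors of type $m$ add linearly, while errors of type $\kappa$ add under a square root. The first lemma shows that dispersion among local models can be charged to either type.

**Lemma 1.** *Let $(w,\varphi)$ be a random pair, with $\varphi$ convex and $M$-smooth, and let $\eta\le1/M$. Put $X=\mathbb Ew$ and suppose $\mathbb E\|w-X\|^2\le a^2$. For fixed $u$ and $r=\|X-u\|$,*

$$
\big\|X-u-\eta\,\mathbb E[\nabla\varphi(w)-\nabla\varphi(u)]\big\|\le\min\Big\{r+\eta Ma,\ \sqrt{r^2+\eta Ma^2/2}\Big\}.
$$

*Proof.* For the first bound, replace $\nabla\varphi(w)$ by $\nabla\varphi(X)$ at a cost of at most $\eta Ma$, and use nonexpansiveness.

For the second, put $Y=\nabla\varphi(w)-\nabla\varphi(u)$ and $\bar Y=\mathbb EY$. Cocoercivity and Young's inequality give

$$
\begin{aligned}
\langle\bar Y,X-u\rangle&=\mathbb E\langle Y,w-u\rangle-\mathbb E\langle Y-\bar Y,w-X\rangle\\
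&\ge\frac{\mathbb E\|Y\|^2-\mathbb E\|Y-\bar Y\|^2}{M}-\frac{Ma^2}{4}
=\frac{\|\bar Y\|^2}{M}-\frac{Ma^2}{4}.
\end{aligned}
$$

Expanding $\|X-u-\eta\bar Y\|^2$ finishes the proof. ∎

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Fix a minimizing set in (5) for each window, and let $I$ be the union of these sets.

**Lemma 2.** *For every square-integrable $u$ determined before round $k$,*

$$
\|w^{(k)}-G^T(u)\|_{L^2}\le\Phi_{m_k,\kappa_k}\big(\|w^{(k-1)}-u\|_{L^2}\big), \tag{9}
$$

*where*

$$
\begin{aligned}
m_k&=sU\big(D_k+\rho\Delta_k^2+\mathbf 1_{k\in I}\,\rho\Delta_k\big),\\
\kappa_k&=s^2U^2\big((\sigma_k+\rho\Delta_k)^2+\mathbf 1_{k\notin I}\,\rho(1+\rho)\Delta_k^2\big).
\end{aligned}
$$

*Proof.* Let $\bar{\mathbb E}=\mathbb E_k\sum_v\alpha_v$. This is an expectation over the cohort and a vehicle drawn from it. Put

$$
d_v=\|p_v-p\|_1,\qquad g_v=\nabla F_{p_v}-\nabla F,\qquad X^t=\bar{\mathbb E}w_v^t,\qquad u^t=G^t(u).
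$$

As in [1], [3], Assumptions 2 and 3 give

$$
\|w_v^{t+1}-z^{t+1}\|\le(1+\eta\lambda)\|w_v^t-z^t\|+\eta Ud_v .
$$

Since the mean minimizes the mean squared distance, it follows that

$$
\|w_v^t-z^t\|\le\frac{U\chi_td_v}{\lambda},\qquad
\big(\bar{\mathbb E}\|w_v^t-X^t\|^2\big)^{1/2}\le a_t:=\frac{U\chi_t\Delta_k}{\lambda}. \tag{10}
$$

The map $g_v$ is $\lambda d_v$-Lipschitz, and $\bar{\mathbb E}g_v(z^t)=\nabla F_{\bar p}(z^t)-\nabla F(z^t)$. Therefore

$$
\|\bar{\mathbb E}g_v(w_v^t)\|\le U(D_k+\chi_t\Delta_k^2). \tag{11}
$$

Now decompose

$$
X^{t+1}-u^{t+1}=\Big(X^t-u^t-\eta\bar{\mathbb E}[\nabla F(w_v^t)-\nabla F(u^t)]\Big)-\eta\bar{\mathbb E}g_v(w_v^t). \tag{12}
$$

Apply Lemma 1 to the first term with $\varphi=F$ and $M=\beta$. Use its first bound if $k\in I$ and its second bound otherwise. Since $\beta\le\lambda$ and $\chi_t/(\eta\lambda)=\sum_{i<t}(1+\chi_i)\le T(1+\rho)$, we have

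$$
\sum_{t<T}\eta\beta a_t\le sU\rho\Delta_k,\qquad
\sum_{t<T}\eta\beta a_t^2\le s^2U^2\rho(1+\rho)\Delta_k^2 .
$$

Together with (8) and (11), this yields

$$
\|X^T-u^T\|\le\Phi_{m_k,\kappa'}(\|w^{(k-1)}-u\|),\qquad
\kappa'=\mathbf 1_{k\notin I}\,s^2U^2\rho(1+\rho)\Delta_k^2. \tag{13}
$$

It remains to bound the fluctuation of $w^{(k)}$ around $X^T=\mathbb E_kw^{(k)}$. The point $Y=w^{(k-1)}-\eta\sum_{t<T}\nabla F_{\bar p}(z^t)$ is fixed under $\mathbb E_k$. By (2) and (10),

$$
\|w^{(k)}-Y\|\le sU\Big(\|\hat p-\bar p\|_1+\rho\sum_v\alpha_vd_v\Big).
$$

Hence

$$
\mathbb E_k\|w^{(k)}-X^T\|^2\le\mathbb E_k\|w^{(k)}-Y\|^2\le s^2U^2(\sigma_k+\rho\Delta_k)^2.
$$

This fluctuation is orthogonal in $L^2$ to $X^T-u^T$. Take $L^2$ norms in (13) using Minkowski's inequality, and apply (8) once more to obtain (9). ∎

We now combine the windows. Splitting $W_j$ according to $I$ shows that

$$
\rho\Big(\sum_{k\in W_j}\Delta_k^2\Big)^{1/2}\le\Gamma_j. \tag{14}
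$$

It follows that

$$
e_j:=\sum_{k\in W_j}m_k+\Big(\sum_{k\in W_j}\kappa_k\Big)^{1/2}\le2sU\Lambda_j .
$$

Let $y_j$ be the global model at the end of $W_j$, so that $y_0=w^{(K)}$. Set $u_{J-1}=w^\star$, and set $u_j=G^{T|W_j|}(y_{j+1})$ for $j\le J-2$. Iterating (9) through a window, and using (8) and $G(w^\star)=w^\star$, gives

$$
\|y_j-u_j\|_{L^2}\le\tilde e_j:=e_j+R\,\mathbf 1_{j=J-1}.
$$

For $j\le J-2$, the window is complete and $2\eta T|W_j|=\theta_{j+1}$. Apply (7) with starting point $y_{j+1}$ and comparison point $u_{j+1}$ to get

$$
\mathbb EF(u_j)\le\mathbb EF(u_{j+1})+\tilde e_{j+1}^2/\theta_{j+1}. \tag{15}
$$

Finally, smoothness and $\|\nabla F(u_0)\|^2\le2\beta(F(u_0)-F^\star)$ imply

$$
F(y_0)-F^\star\le2(F(u_0)-F^\star)+\beta\|y_0-u_0\|^2 .
$$

Summing (15) gives $\mathbb EF(w^{(K)})-F^\star\le2\sum_j\tilde e_j^2/\theta_j\le16\,\mathcal E$. ∎

### B. Proof of Theorem 2

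We keep the notation of Appendix A. The windows and $\Lambda_j$ are now those of $\mathcal E_{\rm cvx}$.

*Case 1: $\lambda s\le1$.* Take $\beta=\lambda$ and replace (12) by

$$
X^{t+1}-u^{t+1}=\Big(X^t-u^t-\eta\bar{\mathbb E}[\nabla F_{p_v}(w_v^t)-\nabla F_{p_v}(u^t)]\Big)-\eta\bar{\mathbb E}g_v(u^t).
$$

Lemma 1 applies with $\varphi=F_{p_v}$ and $M=\lambda$. The last term has norm at most $\eta UD_k$, because $u^t$ does not depend on the cohort. Thus Lemma 2 holds without the term $\rho\Delta_k^2$ in $m_k$. The rest of Appendix A gives the bound $16\,\mathcal E_{\rm cvx}$.

*Case 2: $\lambda s>1$.* Here $T\ge2$, $\lambda'=1/s$, $n_0=1$ and $\theta_j=2^js$. By (3), the value of $\rho$ computed from $\lambda'$ is at least $1/4$.

Nonexpansiveness of $G$ and (2) give $\|w_v^t-z^t\|\le\eta tUd_v$ and $\|z^t-u^t\|\le r:=\|w^{(k-1)}-u\|$. A gradient step on $F_{p_v}$ is also nonexpansive, so

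$$
\|w_v^{t+1}-u^{t+1}+\eta g_v(u^t)\|\le\|w_v^t-u^t\|.
$$

Square this inequality and apply $\bar{\mathbb E}$. In the cross term, split $w_v^{t+1}-u^{t+1}$ at $z^{t+1}$. The result is

$$
\bar{\mathbb E}\|w_v^{t+1}-u^{t+1}\|^2\le\bar{\mathbb E}\|w_v^t-u^t\|^2+2\eta UD_kr+2\eta^2(t+1)U^2\Delta_k^2 .
$$

Summing over $t$ and using Jensen's inequality gives

$$
\mathbb E_k\|w^{(k)}-u^T\|^2\le(r+sUD_k)^2+2s^2U^2\Delta_k^2 .
$$

Hence (9) holds with $m_k=sUD_k$ and $\kappa_k=2s^2U^2\Delta_k^2$. By (14), $e_j\le6sU\Lambda_j$, and (15) holds as before.

We treat the last round separately. Apply (7) to $F_{p_v}$ and use that $F_{p_v}-F$ is $Ud_v$-Lipschitz. For any $u$, with $a=\|w_v^T-u\|$,

$$
F(w_v^T)-F(u)\le\frac{\|w^{(K-1)}-u\|^2-a^2}{2s}+Ud_va
\le\frac{\|w^{(K-1)}-u\|^2}{2s}+\frac{sU^2d_v^2}{2}.
$$

If $K\ge2$, take $u=u_1$. Convexity of $F$, (15) and $\Delta_K\le4\Lambda_0$ give

$$
\mathbb EF(w^{(K)})-F^\star\le\sum_{j\ge1}\frac{\tilde e_j^2}{\theta_j}+\frac{sU^2\Delta_K^2}{2}\le72\,\mathcal E_{\rm cvx}.
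$$

If $K=1$, taking $u=w^\star$ gives $R^2/(2s)+sU^2\Delta_1^2/2$, which satisfies the same bound. ∎

### C. Proof of Theorem 3

Assume first that $\lambda s\le1$. We build one instance for the initial distance and one for each of the four terms of (4).

Put $\mu_j=1/(8\theta_j)\le\lambda/8$. Since $n_0s\le2/\lambda$, at most $2\theta_j/\eta$ local steps separate the start of $W_j$ from the end of training. For any number $n$ of steps in this range,

$$
(1-\eta\mu_j)^n\ge1-\eta\mu_jn\ge3/4. \tag{16}
$$

For the initial distance, give all classes the loss $\mu_{J-1}x^2/2$ and start at $x=R$. By (16), the final loss is at least $9R^2/(256\,\theta_{J-1})$.

**Common construction.** Each window $j$ has its own one or two coordinates, initially zero. On them we choose:

- a convex, $(\lambda/2)$-smooth function $F_j\ge0$ with $F_j(0)=0$;
- two functions $h_{j,1},h_{j,2}$ that are $(U/2)$-Lipschitz and have $(\lambda/4)$-Lipschitz gradients.

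Let $F=\sum_jF_j$. In round $k\in W_j$, a vehicle of *type* $a\in\mathbb R^2$, where $\|a\|_\infty\le\Delta_k/4\le1/2$, will have the loss $F+a_1h_{j,1}+a_2h_{j,2}$.

To realize these losses by label distributions, index the classes by $\varepsilon\in\{\pm1\}^{2J}$, let $p$ be uniform, and set

$$
f_\varepsilon=F+\sum_{j,\ell}\varepsilon_{j,\ell}h_{j,\ell},\qquad
q_a(\varepsilon)=4^{-J}(1+a_1\varepsilon_{j,1}+a_2\varepsilon_{j,2}).
$$

Each $\nabla f_\varepsilon$ is $\lambda$-Lipschitz, because different windows use different coordinates. The loss $F_{q_a}$ is the required one, and $\|q_a-q_{a'}\|_1=\|a-a'\|_\infty$. Thus (2) holds on $\mathcal P_k$ at every point, and the client divergence is at most $\Delta_k$. To express the instance through routes, take each distribution used and its mirror image $q_{-a}$ as street blocks of equal weight, and use one-block routes.

The coordinates of window $j$ stay at zero before $W_j$ and follow gradient descent on $F_j$ afterwards. We can therefore treat one window at a time, and we drop the index $j$ from $\mu$, $h_1$ and $h_2$. Sums over $k$ range over $W_j$, and unspecified functions and type coordinates are zero.

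In each case $F_j\ge\mu x^2/2$, and the mean of the coordinate $x$ obeys a recursion $x\leftarrow(1-\eta\mu)x+\text{increment}$. By (16), every increment keeps at least $3/4$ of its size until the end. Write $A=U\Delta_k/8\le U/4$.

**1) Bias.** Take $F_j=\mu x^2/2$, $h_1=-Ux/2$, and one vehicle with $a_1=D_k/4$. The profile is respected, and the final coordinate is at least $\frac{3}{32}sU\sum_kD_k$.

**2) Uncertainty.** Use the same functions and one vehicle with $a_1=\pm\sigma_k/8$, with independent fair signs across rounds. Then $\bar p=p$ and the profile is respected. The final coordinate satisfies $\mathbb Ex^2\ge(\frac{3}{64}sU)^2\sum_k\sigma_k^2$.

The remaining two terms vanish if $T=1$, so assume $T\ge2$. Both constructions use two equally weighted vehicles of opposite types. Hence $\hat p=p$ in every round.

**3) Drift.** The mechanism resembles a ratchet with a switched periodic potential [18]. Let $\nu=\lambda/(2U)$ and take

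$$
F_j=\mu x^2/2,\qquad h_1'(x)=-\tfrac U2\sin\nu x,\qquad h_2'(x)=-\tfrac U2\cos\nu x .
$$

Use the types $\pm\frac{\Delta_k}{4}(\cos\vartheta,\sin\vartheta)$, with $\vartheta$ chosen so that $\nu x+\vartheta=\pi/4$ at the start of the round. The process is deterministic, so these types can be fixed in advance.

The local updates are $w_\pm\leftarrow(1-\eta\mu)w_\pm\pm\eta A\sin(\nu w_\pm+\vartheta)$. Writing $w_\pm^t=x^t\pm y^t$, we have $y^0=0$ and

$$
\begin{aligned}
x^{t+1}&=(1-\eta\mu)x^t+\eta A\cos(\nu x^t+\vartheta)\sin(\nu y^t),\\
y^{t+1}&=(1-\eta\mu)y^t+\eta A\sin(\nu x^t+\vartheta)\cos(\nu y^t).
\end{aligned}
$$

By induction, $\mu|x|\le U/4$ throughout training. Within a round, the phase $\nu x^t+\vartheta$ therefore moves by at most $\nu sU/2\le1/4<\pi/12$. Its sine and cosine both stay above $1/2$.

Also, $\nu|y^t|\le\nu sA\le1/8$. With (16), the second recursion gives $y^t\ge\eta At/3$. Since $\sin(\nu y^t)\ge\frac34\nu y^t$, the increment of $x$ at step $t$ is at least $\nu\eta^2A^2t/8$. By (3), the increments in round $k$ total at least

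$$
\nu\eta^2A^2T(T-1)/16\ge sU\rho\Delta_k^2/2048 .
$$

The final coordinate is thus at least an absolute constant times $sU\rho\sum_k\Delta_k^2$.

**4) Dispersion.** As in [7], we exploit a change of curvature. Here symmetric dispersion in one coordinate pushes a second coordinate in a fixed direction. If all $\Delta_k$ in the window vanish, then $\Gamma_j=0$ and we take $F_j=\mu x^2/2$. Otherwise, by continuity, there is $b>0$ with

$$
\rho\sum_k\min\{\Delta_k^2/b,\Delta_k\}=b. \tag{17}
$$

Taking $I=\{k:\Delta_k\ge b\}$ in (5), and using $\rho\le1$, shows that $\Gamma_j\le b+\sqrt2\,b\le3b$.

Put $X=sUb$ and $\psi(\gamma)=\sqrt{X^2+\gamma^2}-X$. For $\gamma\ge0$,

$$
\psi(\gamma)=\frac{\gamma^2}{\sqrt{X^2+\gamma^2}+X}\ge\frac13\min\{\gamma^2/X,\gamma\}. \tag{18}
$$

The set $Z=\{(\xi,\gamma):\xi\le-\psi(\gamma)\}$ is closed and convex and contains the origin. Define

$$
H(x,y)=\frac\lambda4\max_{z\in Z}\Big\{\langle z,(x+X,y)\rangle-\tfrac12\|z\|^2\Big\},\qquad
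F_j=\frac{\mu x^2}{2}+H,\qquad h_1=-\frac{Uy}{2}.
$$

The function $H$ is convex, nonnegative and even in $y$. Its gradient is $\lambda/4$ times the projection of $(x+X,y)$ onto $Z$, so $F_j$ is $(\lambda/2)$-smooth.

For $x\ge0$, the projection is a boundary point $(-\psi(\gamma),\gamma)$. The normality condition $y-\gamma=(x+X+\psi(\gamma))\psi'(\gamma)$ becomes

$$
y=\gamma\Big(2+\frac{x}{\sqrt{X^2+\gamma^2}}\Big). \tag{19}
$$

In particular, $H$ and its gradient vanish when $x\ge0$ and $y=0$. For $x,y\ge0$, equation (19) gives $0\le\gamma\le y/2$. If also $x\le X$, it gives $\gamma\ge y/3$.

Use the types $a_1=\pm\Delta_k/4$. By symmetry, the two local models are $(x^t,\pm y^t)$, and aggregation resets $y$ to zero. The updates are

$$
x^{t+1}=(1-\eta\mu)x^t+\tfrac{\eta\lambda}{4}\psi(\gamma^t),\qquad
y^{t+1}=y^t-\tfrac{\eta\lambda}{4}\gamma^t+\eta A .
$$

All increments of $x$ are nonnegative. Moreover, $y^{t+1}\ge(1-\eta\lambda/8)y^t+\eta A$, so $y^t\ge\frac78\eta At$.

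If $x$ ever exceeds $X$, its final value is at least $3X/4$ by (16). Otherwise, consider the steps with $T/2\le t<T$, of which there are at least $T/3$ in each round. At these steps, $\gamma^t\ge y^t/3\ge sU\Delta_k/60$. By (18) and $\lambda s\ge\rho$, the increments in round $k$ total at least

$$
c_0\,sU\rho\min\{\Delta_k^2/b,\Delta_k\},\qquad c_0=\frac1{36\cdot60^2}.
$$

By (17), the increments in the window total at least $c_0X$. In both cases, the final coordinate is at least $\frac34c_0X\ge\frac14c_0\,sU\Gamma_j$.

**Parts 1 and 2.** Window $j$ contributes at least $\mathbb Ex^2/(16\theta_j)$ to the expected final loss. For each term $\Lambda_{j,i}$ of (4), $i=1,\dots,4$, using construction $i$ in all windows therefore gives a loss of at least an absolute constant times

$$
s^2U^2\sum_j\Lambda_{j,i}^2/\theta_j. \tag{20}
$$

Since $\Lambda_j^2\le4\sum_i\Lambda_{j,i}^2$, one of the five instances proves part 1.

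For part 2, omit construction 3 and run the others with $\lambda'$ in place of $\lambda$. This is allowed because $\lambda's\le1$. All the functions $h_{j,\ell}$ are then linear, so the class losses are convex and $\lambda$-smooth.

**Part 3.** Let $\Delta_{\max}=\max_k\Delta_k$. If $\Delta_{\max}=0$, the instance for the initial distance suffices. Otherwise, keep only the $J'=\min\{J,\lfloor2/\Delta_{\max}\rfloor\}$ windows with the largest terms in (20), and use the distribution $p$ in all other rounds. This retains at least a fraction $J'/J\ge1/(1+J\Delta_{\max})$ of (20).

Use $4J'$ equally likely classes, with losses $F\pm h_{j,\ell}$. A vehicle of type $a$ in window $j$ adds $\pm a_\ell/2$ to the probability of the class with loss $F\pm h_{j,\ell}$. The probabilities remain nonnegative, since $|a_\ell|/2\le\Delta_{\max}/8\le1/(4J')$. Its loss is again $F+a_1h_{j,1}+a_2h_{j,2}$, and its EMD from $p$ is $\|a\|_1$. Each construction therefore has the same dynamics as before and still respects the profile.

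Finally, every class gradient lies within $U/2$ of $\nabla F$ at every point. Hence (2) holds for all pairs of distributions and all $w$. ∎
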